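# Prompt Position for Generic Transformers without Position Encoding: Limits of Prepending, and Two-Label Universality of Appending with Added Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt is perfect for a dataset if it makes a frozen transformer answer every query correctly. We ask which datasets have perfect prompts when the weights are generic and the prompt length is unrestricted. The model is a causal softmax transformer with ReLU layers, exact arithmetic, single-symbol answers, and no position encoding or normalization. The answer depends on where the prompt is placed.

For almost every transformer, and whatever finite set of input symbols is added, some finite two-label dataset has no perfect *prepended* prompt. Now suppose that the depth is $D\ge9$, that the width is $d\ge2HD$ for $H$ heads, and that the unmasked model answers differently on two sentences with the same last symbol. For almost every such transformer, $2d+2$ input symbols can be added once, after which every finite dataset with distinct queries and labels in one fixed pair has a perfect *appended* prompt. No existing weight is changed and no chain of thought is used. We give no bound on the length of these prompts.

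## 1 Introduction

Prompting adapts a language model to a task while its weights stay fixed, so a basic theoretical problem is to determine which tasks can be reached in this way. Universality theorems for prompting usually design the weights for the purpose (Wang et al., 2023; Petrov et al., 2024; Qiu et al., 2025) or choose new real vectors for every task (Hsu and Lai, 2026). A user can do neither, since the weights are given and the prompt is a string over a fixed vocabulary.

Our starting point is *Towards a Theoretical Understanding of Prompt Engineering* (Anonymous), cited below as [A], which studies the user's situation. It proves that a long repeated prefix can force one common label on queries with a common last symbol. For datasets with different labels, it constructs particular transformers that have no perfect prompt. It leaves open the gap between these results, and also prompts in other positions. This leads to three questions.

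**Question 1. Prepended prompts.** Is failure on diverse labels confined to specially constructed transformers?

**Question 2. Appended prompts.** Can a transformer that was not designed for prompting fit all binary tasks using one fixed vocabulary?

**Question 3. Generalization.** Does position affect generalization when prompt length is unrestricted?

All results concern the model of [A], which uses exact arithmetic and has no position encoding or normalization. For the first question, failure is the rule.

**Theorem 1.1** (Informal). *For almost every transformer and any sentences $w,z$, there is a constant $K$ such that, for every prompt $\mathcal P$, the answer to $\mathcal P\oplus w^m\oplus z$ changes at most $K$ times as $m=1,2,\dots$*

Thus no prepended prompt makes the model report the parity of $m$ for $m\le K+2$. The theorem assumes neither a length bound nor a margin. For the second question, moving the prompt behind the query reverses the conclusion.

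**Theorem 1.2** (Informal). *Consider transformers with depth $D\ge9$, $H$ heads and width $d\ge2HD$, whose unmasked version answers differently on two sentences with the same last symbol. For almost every such transformer, there are two labels and $2d+2$ additional input symbols such that every assignment of these labels to finitely many queries has a perfect appended prompt.*

The added symbols do not depend on the dataset, and the number and length of the queries are unrestricted. Theorem 1.1 still holds after the symbols are added. The two theorems therefore compare the two positions for the same weights and the same vocabulary.

For the third question we obtain a corresponding separation.

**Theorem 1.3** (Informal). *For the extended transformers of Theorem 1.2, on queries of the form $w^m\oplus z$, prepended prompts satisfy a generalization bound independent of their length. Appended prompts can overfit at every sample size.*

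The contributions are:

- a bound, uniform over all prepended prompts, on how often a generic transformer changes its answer under repetition;
- a two-label universality theorem for appended prompts on generic transformers, under the hypotheses above;
- a reduction of long prompts to a control system in logarithmic time, which is the main tool for the second result.

## 2 Related Work

**Expressive power of prompts.** Wang et al. (2023) and Petrov et al. (2024) construct transformers that are universal under continuous prompts. Qiu et al. (2025) construct one that is Turing complete under discrete prompts and chain of thought. Hsu and Lai (2026) treat random weights with task-dependent continuous prompts, and Liu et al. (2026) treat random weights with task-dependent embeddings. In Theorem 1.2 only a discrete string depends on the task.

**Limits of prompts.** Meyer et al. (2025) bound what prompts can memorize at a fixed output accuracy. The closest work besides [A] is Yu et al. (2026). They show that polynomial-length discrete prompts cannot attain a prescribed cross-entropy on all tasks with long answers, and they prove a memorization result for a transformer built from the query set. Theorem 1.1 covers single-symbol answers, all prompt lengths and arbitrarily small margins. Mao et al. (2023) observe experimentally that prompt position matters.

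**Ideas used here.** The convergence of a repeated sentence to the unmasked model is Lemma D.3 of [A]. Continuum descriptions of causal attention appear in Castin et al. (2024) and Duerinckx et al. (2026). The logarithmic amplification of early tokens is computed by Chowdhury (2026) and bounded by Qiao et al. (2026), who also use generic output biases for an impossibility result. Nikolaou et al. (2025) use analyticity to separate hidden states. Appendix C.4 linearizes around a nontrivial closed trajectory, in the spirit of the return method of Coron (1992).

## 3 Prerequisite

**Data.** Let $\Gamma=\{\gamma_1,\dots,\gamma_T\}$ with $T\ge2$. A sentence $x$ is a nonempty finite sequence of symbols, and $|x|$ is its length. Concatenation is written $x\oplus x'$ or $xx'$, and $w^m$ consists of $m$ copies of $w$. A dataset is a finite list $S=\{(x_i,y_i)\}_{i=1}^N$ of queries $x_i$ and labels $y_i\in\Gamma$.

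**Autoregressive transformer.** We write the model of [A] with column vectors. For $h\in\mathbb R^d$ and a finite positive measure $\mu$ of compact support, layer $l$ computes

$$Z^i=\int e^{h^\top W_l^ih'}d\mu(h'),\qquad \bar h^i=\frac1{Z^i}\int e^{h^\top W_l^ih'}h'\,d\mu(h'),\qquad \tilde h=h+\sum_{i=1}^HV_l^i\bar h^i,$$

$$B_l(h,\mu)=\tilde h+E_l'\,\mathrm{Relu}(E_l\tilde h+b_l).$$

Here $W_l^i,V_l^i\in\mathbb R^{d\times d}$, and the feedforward width is arbitrary. Each symbol $\gamma$ has an embedding $v_\gamma\in\mathbb R^d$. On input $x$,

$$h_t^0=v_{x[t]},\qquad \mu_t^l=\sum_{j\le t}\delta_{h_j^{l-1}},\qquad h_t^l=B_l(h_t^{l-1},\mu_t^l)\quad(1\le l\le D).$$

We call $\mu_t^l$ the *cache* of layer $l$. The logits are $\mathcal F(x)=Oh_{|x|}^D+b_0\in\mathbb R^T$. The answer $\widehat{\mathcal F}(x)$ is their argmax, with ties broken by index. The unmasked model $\mathcal F_{-M}$ uses all positions in every cache.

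"Almost every" refers to Lebesgue measure on the parameters of a fixed shape. Writing $W_l^i$ as a product of two square matrices, as [A] does, preserves such statements.

**Added symbols.** An *extension* of $\mathcal F$ adds finitely many input symbols and their embeddings. All other parameters and the set of answers are unchanged.

**Perfect prompt.** A string $\mathcal P$ is a perfect *prepended* prompt for $S$ if $\widehat{\mathcal F}(\mathcal P\oplus x_i)=y_i$ for all $i$. It is a perfect *appended* prompt if $\widehat{\mathcal F}(x_i\oplus\mathcal P)=y_i$ for all $i$.

**Definition 3.1.** $\mathcal F$ *has two lead labels* if $\widehat{\mathcal F}_{-M}(u)\ne\widehat{\mathcal F}_{-M}(u')$ for some sentences $u,u'$ with the same last symbol.

Equivalently, the sufficient condition of [A, Theorem 4.4] applies to two different labels for one last symbol.

## 4 Existence Conditions

This section states the main results. Complete proofs are in the appendices.

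### 4.1 Prepended prompts fail for almost every transformer

**Theorem 4.1.** *Fix any shape and all parameters except the biases. For almost every $(b_0,\dots,b_D)$ the following holds. For every sentence $w$, every possibly empty string $z$ and every $r>0$, there is a $K$ such that*

$$\#\{m\ge1:\ \widehat{\mathcal F}(\mathcal Pw^mz)\ne\widehat{\mathcal F}(\mathcal Pw^{m+1}z)\}\le K$$

*for every finite sequence $\mathcal P$ of embedding vectors of norm at most $r$.*

**Proof Idea.** Unboundedly many changes would produce a limiting logit difference that vanishes to infinite order at some point. With the ReLU patterns held fixed, this function is analytic, so it vanishes identically. But continued repetition erases the prompt, and the resulting limit is nonzero for generic biases.

**Corollary 4.2.** *For almost every $\mathcal F$, every extension of it, and any two labels, some finite dataset with these labels has no perfect prepended prompt. Its queries are distinct and have the same last symbol.*

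Indeed, alternate the two labels on $w^mz$ for $1\le m\le K+2$.

### 4.2 Appended prompts fit every two-label dataset

**Theorem 4.3.** *Let $D\ge9$ and $d\ge2HD$. For almost every $\mathcal F$ with two lead labels, there are labels $y_+\ne y_-$ and a nonempty open set $\mathcal O\subset(\mathbb R^d)^{2d+2}$ with the following property. Extend $\mathcal F$ by almost any tuple of embeddings in $\mathcal O$. Then every finite dataset with distinct queries and labels in $\{y_+,y_-\}$ has a perfect appended prompt. The queries may contain the added symbols.*

**Proof Idea.** The prompt consists of repeated sentences in blocks of rapidly increasing length. We stop its last block when the answer to the prompt alone flips. The small influence of the query then decides the answer.

For a prompt of length $n$, the query's cache in layer $l$ contributes on the scale $(\ln n)^{D-l}/n$. The coefficients are polynomials in the logarithmic lengths of the blocks. In layer 4, the contributions of distinct queries are linearly independent, but they are hidden by the larger contributions of layers 1 to 3. The added symbols let us cancel all four leading contributions in a nondegenerate way. Small changes of the logarithmic lengths then produce any prescribed signs.

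The added embeddings can also be drawn at random.

**Corollary 4.4.** *For almost every $\mathcal F$ as in Theorem 4.3, add $k$ symbols with independent embeddings drawn from a fixed, everywhere positive density. With probability at least $1-Ce^{-ck}$, every finite dataset with distinct queries and labels in $\{y_+,y_-\}$ has a perfect appended prompt. Here $C,c>0$ depend on $\mathcal F$ and the density.*

### 4.3 The added symbols cannot always be omitted

**Proposition 4.5.** *For every shape there is a nonempty open set of transformers with two lead labels and the following property. For any two labels, one of the two ways of assigning them to the queries $\gamma_1,\gamma_2$ has no perfect appended prompt over $\Gamma$.*

## 5 Generalization of Prepended and Appended Prompts

Write $\mathcal A_{\mathcal P,S}$ and $\mathcal A_{\mathcal P,\mathcal D}$ for the empirical and population accuracy of a prompt. The bound of [A, Theorem 5.1] grows with $|\mathcal P|$. For repetition queries, Theorem 4.1 removes this dependence.

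**Theorem 5.1.** *Let $\mathcal F,w,z,r,K$ be as in Theorem 4.1, and let every query in the support of $\mathcal D$ have the form $w^mz$. With probability at least $1-\delta$ over $S\sim\mathcal D^N$, every prepended prompt with embeddings of norm at most $r$ satisfies*

$$|\mathcal A_{\mathcal P,\mathcal D}-\mathcal A_{\mathcal P,S}|\le\sqrt{\frac{2(K+1)\ln(NT)}N}+\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

**Proposition 5.2.** *Fix an extension given by Theorem 4.3. For all $w,z,N$ and $\epsilon>0$, there is a distribution with queries of the form $w^mz$ such that every sample of size $N$ has an appended prompt with $\mathcal A_{\mathcal P,S}=1$ and $\mathcal A_{\mathcal P,\mathcal D}\le\epsilon$.*

## 6 Conclusion

In the model of [A], prepended prompts almost never fit all binary tasks. Under the hypotheses of Theorem 4.3, one finite extension of the vocabulary almost always lets appended prompts fit all of them.

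**Limitation and future work.** The constant $K$ and the prompt lengths are not estimated. The added embeddings may have very large norm, and a constructed prompt of length $n$ has logit margin of order $(\ln n)/n$. The two labels are determined by the transformer. We do not treat more labels, position encodings or normalization, and we do not claim that depth 9 is optimal.

## A Notations and Preliminary Results

Constants $C,c>0$ may depend on the transformer and on the fixed sentences and queries under discussion. The notation $\overline O$ hides powers of logarithms, and $\nabla f$ is the Jacobian of $f$.

Each $\bar h^i$ is a convex combination of states, so all states lie in a ball that does not depend on the input length. Let $\|\cdot\|_k$ be the norm dual to $C^k$ on this ball. The map $B_l$ is unchanged when $\mu$ is rescaled. It is Lipschitz in $h$ and, for $\|\cdot\|_1$, in the cache normalized to mass one.

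A layer is *frozen* if Relu is replaced by a diagonal $0/1$ matrix $\Lambda$, called a *pattern*. We then put $J=I+E_l'\Lambda E_l$. A *test value* is a coordinate of a pre-activation $E_l\tilde h+b_l$, or a difference of two logits.

A real-analytic function that is not identically zero vanishes only on a null set. We use this fact with countable unions and with Fubini's theorem. All exceptional sets involved are Borel.

### A.1 Generic parameters

A *formal state* of level 0 is a symbol. A formal state of level $l$ is a pair consisting of a formal state of level $l-1$ and a finitely supported rational probability measure on such states. Its *value* is obtained by applying the embedding and the maps $B_l$ recursively. Every hidden state of $\mathcal F$ or $\mathcal F_{-M}$ is such a value.

In a *frozen evaluation*, each measure is written as the average of a finite list, and each occurrence of a layer is given an arbitrary pattern. There are countably many formal states and frozen evaluations.

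**Lemma A.1.**

(a) *Whatever the other parameters, for almost all biases no test value vanishes in any frozen evaluation.*

(b) *For almost every $\mathcal F$, the matrices $J$, $V_l^i$, $\sum_iV_l^i$, $I+\sum_iV_l^i$, $W_l^i$ and $W_l^i-W_l^j$ $(i\ne j)$ are invertible, the rows of $E_l$ are nonzero, and the rows of $O$ are distinct.*

(c) *For almost every $\mathcal F$, distinct formal states of the same level have distinct nonzero values.*

*Proof.* Each test value is one bias coordinate plus a quantity independent of that coordinate, which gives (a). Part (b) excludes finitely many proper algebraic sets.

For (c), induct on the level with the lower layers fixed. For each choice of top patterns, the values are analytic in the parameters of layer $l$, so one good choice of these parameters suffices. Take $E_l'=0$. Setting all $V_l^i=0$ gives nonzero values and separates states with different first entries. If the first entries agree, take $V_l^1=I$ and the other heads zero. Since $h\ne0$, the row $h^\top W_l^1$ is arbitrary. At this row, $\bar h^1$ is the gradient of the log Laplace transform of the normalized cache, and that gradient determines the cache. ∎

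### A.2 Repeating a sentence

Start from caches $\mu_0^l$ of common mass $n\ge0$, supported in a given ball, and feed $w^mz$. The state at position $j$ of the final $wz$ satisfies

$$h_j^l(m)=B_l\Big(h_j^{l-1}(m),\ \mu_0^l+\sum_{k<m}\sum_{i\le|w|}\delta_{h_i^{l-1}(k)}+\sum_{i\le j}\delta_{h_i^{l-1}(m)}\Big).\tag{1}$$

The *stationary* states and caches are defined by

$$h_{w,j}^l=B_l(h_{w,j}^{l-1},\mu_w^l),\qquad \mu_w^l=\frac1{|w|}\sum_{i\le|w|}\delta_{h_{w,i}^{l-1}}.$$

For $j\le|w|$ these are the states of $\mathcal F_{-M}(w)$. The *flow* from probability measures $\mu^l(1)$ is defined for $s\ge1$ by

$$\mathbf h_j^l(s)=B_l(\mathbf h_j^{l-1}(s),\mu^l(s)),\qquad \mu^l(s)=\mu^l(1)+\frac1{|w|}\sum_{i\le|w|}\int_1^s\delta_{\mathbf h_i^{l-1}(s')}\,ds'.$$

In all three recursions, level 0 is the embedding of the $j$-th symbol of $wz$. Each has a frozen version, with one fixed pattern for every pair $(l,j)$.

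**Lemma A.2.** *The following hold for the states and normalized caches, frozen or not, uniformly in the initial caches.*

(a) *The run (1) is within $C\sqrt{(n+1)/(n+m)}$ of stationary. The flow is within $C/\sqrt s$ of stationary.*

(b) *The run changes by at most $C/(n+m)$ from $m$ to $m+1$. The flow is Lipschitz in $\ln s$.*

(c) *If $n\ge1$ and $\|\mu_0^l/n-\mu^l(1)\|_1\le\epsilon$ for all $l$, the run is within $C(\epsilon+1/n)$ of the flow at $s=1+m|w|/n$.*

(d) *The states of a frozen flow are analytic on a neighborhood of $[1,\infty)$.*

*Proof.* Induct on $l$. As $B_l$ is Lipschitz, in (a)–(c) it suffices to estimate the normalized cache. For (a), its error is at most

$$\frac C{n+m}\Big(n+1+\sum_{k\le m}\sqrt{\tfrac{n+1}{n+k}}\Big),$$

and the same estimate with an integral applies to the flow. For (b), one step changes a bounded amount of mass in a cache of mass at least $n+m$, while the flow adds mass $ds$ to mass $s$. For (c), part (b) bounds the Riemann-sum error by $C(1+\ln s)$. The unnormalized error is therefore at most $C(n\epsilon+m(\epsilon+1/n)+1+\ln s)$, and we divide by $ns$. For (d), composition, integration from 1 to $s$, and division by a positive function all preserve analyticity. ∎

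The *transition* $w\to w'$ is the unfrozen flow of $w'$, with $z$ empty, started from the caches $\mu_w^l$.

**Lemma A.3.** *For almost every $\mathcal F$ the following hold.*

(a) *Along any transition, each test value $f$ has finitely many zeros. For small $\epsilon$, the set $\{|f|\le\epsilon\}$ lies within distance $C\epsilon^c$ of them.*

(b) *Let $u,u'$ be as in Definition 3.1. At some $s_*>1$ in the transition $u\to u'$, two logits $y_+,y_-$ of the last position are equal, their difference changes sign, all other logits are smaller, and no pre-activation vanishes.*

*Proof.* (a) Induct on the layer. By induction there are finitely many intervals on which the lower patterns are constant. On each, $f$ is a test value of a frozen flow restarted at the left endpoint. That function is analytic and, by Lemmas A.2(a) and A.1(a), has a nonzero limit at infinity. Hence it has finitely many zeros, each of finite order.

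(b) The logits start at $\mathcal F_{-M}(u)$, because the last symbols agree, and tend to $\mathcal F_{-M}(u')$. Both vectors have unique maxima, at different labels. By (a), the answer changes across some $s_*>1$. The zeros of the pre-activations form a finite set independent of $b_0$. The zeros of a logit difference form a finite set independent of any third coordinate of $b_0$. The remaining claims therefore hold for almost every $b_0$. ∎

## B Proof of Theorem 4.1

Assume Lemma A.1(a). A *crossing* of a sequence $f$ is an index $m$ with $f(m)f(m+1)\le0$. In this appendix, $\Delta$ is the forward difference.

**Lemma B.1.** *A test value of a frozen run (1) has a bounded number of crossings, uniformly in the initial caches.*

*Proof.* The stationary test value is nonzero. By Lemma A.2(a), all crossings therefore satisfy $m\le C(n+1)$.

**Step 1. Differences.** For $n\ge1$, $m=O(n)$ and every $k$, we claim that

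$$|\Delta^kh_j^l(m)|\le C_kn^{-k},\tag{2}$$

and likewise for test values. Such bounds are preserved by smooth maps. To see this, interpolate $k+1$ consecutive terms by a polynomial in $m/n$, whose derivatives are bounded there, and apply the chain rule.

Now induct on $l$. After division by $n$, an attention numerator or denominator in (1) is a sum of smooth functions of lower states, with uniformly bounded derivatives, and of terms

$$\frac1n\sum_{m'<m}\phi\big(h_j^{l-1}(m),h_i^{l-1}(m')\big)$$

with $\phi$ smooth. The $k$-th difference of such a term has $O(n)$ summands of size $O(n^{-k-1})$. It also has $k$ boundary terms, each equal to $1/n$ times a mixed difference of order $k-1$. The denominators are bounded below, so (2) follows.

**Step 2. Compactness.** Suppose that the number of crossings tends to infinity along a sequence of initial caches. Then $n\to\infty$. Pass to a subsequence along which the normalized caches converge weakly, and hence in $\|\cdot\|_1$. By Lemma A.2(c), the test values $f$ converge uniformly to a test value $\mathbf f(s)$ of a frozen flow.

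The crossings lie in a bounded range of $s$. After passing to a further subsequence, there is an $s_0$ such that every neighborhood of $s_0$ contains a number of crossings tending to infinity.

**Step 3. Flatness.** If $f$ has crossings $m_1$ and $m_2\ge m_1+2$, it is not strictly monotone on $[m_1,m_2+1]$. Hence $\Delta f$ has a crossing in $[m_1,m_2-1]$.

Fix $k$ and $\epsilon$. Eventually each of $f,\Delta f,\dots,\Delta^{k-1}f$ has a crossing in the window $|s-s_0|\le\epsilon$. On this window,

$$\max|\Delta^jf|\le3\epsilon n\max|\Delta^{j+1}f|\qquad(j<k).$$

By (2), $|\mathbf f|\le C_k(3\epsilon)^k$ on the window. Thus $\mathbf f$ vanishes to infinite order at $s_0$, and $\mathbf f\equiv0$ by Lemma A.2(d). This contradicts its nonzero limit at infinity. ∎

*Proof of Theorem 4.1.* The caches of all inputs $\mathcal Pw^m$ lie in one ball. Suppose that the positive integers have been cut into boundedly many intervals, on each of which the patterns of all layers below $l$ are constant at every position of the final $wz$. For $l=1$, one interval suffices.

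On an interval starting at $m_0$, restart from the true caches of $\mathcal Pw^{m_0-1}$. The pre-activations of layer $l$ then agree with those of a frozen run. Cut after each of their crossings. By Lemma B.1 this adds boundedly many cuts, and it makes the patterns of layer $l$ constant on each piece.

After layer $D$, do the same for all logit differences. The answer is constant on each resulting interval. ∎

## C Proof of Theorem 4.3

Assume Lemmas A.1 and A.3, and fix $u,u',s_*,y_\pm$. These data do not involve added symbols. Let $g$ be the logit of $y_+$ minus that of $y_-$, and let $\zeta$ be the corresponding difference of rows of $O$.

### C.1 Long prompts as a control system

At a state $h$ and a normalized cache, the derivative of $B_l$ with respect to the cache is $\nu\mapsto\nu(\Psi)$, where

$$\Psi(h')=J\sum_iV_l^i\frac{e^{h^\top W_l^ih'}}{Z^i}(h'-\bar h^i).$$

Write $\Psi_{w,j}^l$ for this function at the stationary states of $w$. For a single symbol $a$, write $h_a^l$ and $\Psi_a^l$. Put $\lambda_D=\zeta\Psi$, with $\Psi$ taken in layer $D$ at the last position of $u\to u'$ at $s_*$. For a scalar function $f$, define

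$$\mathcal L_w^lf=\frac1{|w|}\sum_j\nabla f(h_{w,j}^l)\,\Psi_{w,j}^l.$$

A *schedule* is a list of sentences $w_1,\dots,w_k$ with durations $\tau_1,\dots,\tau_k$. Keep $\lambda_D$ fixed, start from $\lambda_1=\dots=\lambda_{D-1}=0$, and for $i=1,\dots,k$ run

$$\dot\lambda_l=\mathcal L_{w_i}^l\lambda_{l+1}\qquad(l<D)\tag{3}$$

for time $\tau_i$. The final functions $\lambda_l(\tau)$ are polynomial in $\tau$.

**Lemma C.1.** *Each query $x$ has an imprint $\nu_x=(\nu_x^1,\dots,\nu_x^D)$, a tuple of bounded functionals on $C^2$, with the following properties.*

(a) *$\nu_x^l$ depends only on the embeddings and the layers below $l$, and $\nu_x^l(1)=|x|+1$. Also, $\nu_x^1$ is a measure on the embeddings.*

(b) *If $f$ and $\nabla f$ vanish at $h_{\gamma_1}^{l-1}$, then $\nu_x^l(f)=\sum_tf(h_t^{l-1})$. The sum runs over the positions of $x\gamma_2\gamma_1\gamma_1\cdots$ and converges absolutely. These states tend to $h_{\gamma_1}^{l-1}$.*

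(c) *Fix finitely many queries and a schedule with $w_1=u$ and $w_k=\gamma_1$, and let $\tau$ range over a compact subset of $(0,\infty)^k$. For large $R$ there are prompts $\mathcal P=\mathcal P_R(\tau)$ and linear functionals $Y_R(\tau)$, the latter continuous in $\tau$, such that the two largest logits on $x\mathcal P$ are those of $y_\pm$. With $n=|\mathcal P|-1$, uniformly in $\tau$,*

$$n\,g(x\mathcal P)=Y_R(\tau)\nu_x+O(1),\tag{4}$$

$$R^{l-D}Y_R(\tau)\nu\to\nu^l(\lambda_l(\tau))\quad\text{whenever }\nu^1=\dots=\nu^{l-1}=0.\tag{5}$$

*Proof.* We take $\mathcal P=\gamma_2\mathcal Q$ and compare the run on $x\gamma_2\mathcal Q$ with the *reference* run on $\mathcal Q$ alone.

**Step 1. Linearization.** At position $t$ of $\mathcal Q$, let $\Delta_t^l$ be the difference of the states and $\nu_t^l$ the difference of the unnormalized caches. Then

$$\|\nu_t^l\|_1\le|x|+1+C\sum_{j\le t}|\Delta_j^{l-1}|,\qquad|\Delta_t^l|\le C\big(|\Delta_t^{l-1}|+\|\nu_t^l\|_1/t\big).$$

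By induction on $l$, $\|\nu_t^l\|_1=\overline O(1)$ and $\Delta_t^l=\overline O(1/t)$. Using derivatives along the reference run, define

$$\eta_t^0=0,\qquad\eta_t^l(\nu)=\partial_hB_l\,\eta_t^{l-1}(\nu)+\nu^l(\Psi_t^l),$$

$$(A_t\nu)^1=0,\qquad(A_t\nu)^{l+1}(f)=\nabla f(h_t^l)\,\eta_t^l(\nu).$$

The operators $A_t$ are uniformly bounded for $\|\cdot\|_2$ and strictly triangular in the layer index. Write

$$\nu_t=\nu_{t-1}+t^{-1}A_t\nu_t+e_t.$$

Always $\|e_t\|_2=\overline O(1/t)$. If the two runs have the same patterns at $t$, Taylor's formula gives $\Delta_t^l=\eta_t^l(\nu_t)/t+\overline O(t^{-2})$ and $\|e_t\|_2=\overline O(t^{-2})$.

Put $\Pi_t=(I-A_t/t)^{-1}\cdots(I-A_1)^{-1}$. By triangularity, these products, their inverses and their subproducts have norm $\overline O(1)$. Moreover,

$$\nu_t=\Pi_t\Big(\nu_0+\sum_{j\le t}\Pi_{j-1}^{-1}e_j\Big).\tag{6}$$

**Step 2. Imprints.** Take $\mathcal Q=\gamma_1\gamma_1\cdots$. The reference states are constant, so $A_t=A$ is constant. The patterns agree for large $t$ by Lemma A.1(a). Hence $\nu_x=\lim_t\Pi_t^{-1}\nu_t$ exists.

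In layer $l$, the range of $\Pi_t^{-1}-I$ consists of directional derivatives at $h_{\gamma_1}^{l-1}$, and in layer 1 it is zero. Together with triangularity and $\sum_t|\Delta_t^{l-1}|^2<\infty$, this proves (a) and (b).

**Step 3. The prompt.** Let

$$\mathcal Q=w_k^{m_k}\cdots w_1^{m_1}(u')^{m_0},$$

where the block of $w_i$ ends within $O(1)$ of position $e^{R(\tau_i+\dots+\tau_k)}$. By Lemma A.2(a,c), in every block after the first, both runs follow the corresponding transition with error $O(e^{-cR})$.

By Lemma A.3, the reference value of $g$ changes sign between two consecutive copies of $u'$, at some $s=s_*+O(e^{-cR})$. Choose $m_0$ to stop there. Lemma A.2(b) gives $g(\mathcal Q)=O(1/n)$. In both runs the other logits are smaller than those of $y_\pm$.

**Step 4. Errors.** By Lemma A.3(a), the patterns of both runs agree with those of the transition except when $s$ is within $O(e^{-cR})$ of one of finitely many points. The sum of $1/t$ over these exceptional positions is $O(e^{-cR})$. Powers of $R$ can be absorbed by decreasing $c$, so (6) gives

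$$\nu_n=\Pi_n\nu_x+O(e^{-cR}).$$

Along a transition, define the operators of Step 1 from the flow, and let $\bar A(s)$ be their average over the positions of the repeated sentence. Compare the factors of $\Pi_n$ with the propagator of $s\,\Phi'=\bar A(s)\Phi$. Over one copy of the sentence they differ by $O(e^{-cR}/t)$, or by $O(1/t)$ at exceptional positions. By telescoping, the product over the block of $w_i$ is within $O(e^{-cR})$ of the propagator on $[1,e^{R\tau_i}]$. For the last block, the interval is $[1,s_*]$.

For the first block, expand the logarithms of the commuting factors. Their product is $e^{R\tau_kA}C_0+O(e^{-cR})$, where $C_0-I$ is fixed and strictly triangular.

Define $Y_R(\tau)$ as the composition of these propagators, followed by $\zeta\eta^D$ evaluated along the flow at $s_*$. It is continuous in $\tau$. Since $g(x\mathcal P)=g(\mathcal Q)+\zeta\Delta_n^D$, we obtain (4).

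**Step 5. Leading order.** Let $S_R$ multiply component $l$ by $R^l$. In $S_R^{-1}\bar AS_R$, the entries from $l$ to $l+1$ are divided by $R$, and all others by at least $R^2$. As $s\to\infty$, the entry of $\bar A(s)$ from $l$ to $l+1$ tends to the adjoint of $\mathcal L_{w_i}^l$.

In the time variable $(\ln s)/R$, the conjugated propagator of each scheduled block therefore converges to the adjoint of the propagator of (3). The conjugates of $C_0$ and of the last propagator tend to $I$. Finally, $R^{-D}\zeta\eta^DS_R$ tends to $\nu\mapsto\nu^D(\lambda_D)$. For $\nu$ as in (5), $R^lS_R^{-1}\nu$ tends to its $l$-th component alone. This proves (5). ∎

### C.2 Imprints are independent and can be detected

Fix finitely many distinct queries. Let $\mathcal V$ be the span of their imprints, and set

$$\mathcal E_l=\{\nu^l:\ \nu\in\mathcal V,\ \nu^1=\dots=\nu^{l-1}=0\}.$$

**Lemma C.2.** *The functionals $\nu_x^4$ are linearly independent.*

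*Proof.* Let a sentence begin with a maximal run of $k$ equal symbols. Its level-2 formal state at position $t$ determines the $t$-th symbol. It also determines $f_t=\min(k,t)/t$, the proportion of level-1 states whose measure is a point mass.

The final level-3 formal state therefore determines all pairs (symbol, $f_t$). The sentence is constant exactly when every $f_t=1$. Otherwise the largest $f_t<1$ is $k/(k+1)$, which determines $k$, then each $t=k/f_t>k$, and hence the sentence.

For large $m$, the nonconstant sentence $x\gamma_2\gamma_1^m$ is not a prefix of $x'\gamma_2\gamma_1\gamma_1\cdots$ for any other query $x'$. By Lemmas A.1(c) and C.1(b), a small bump function at its final level-3 state is detected by $\nu_x^4$ and by no other $\nu_{x'}^4$. ∎

**Lemma C.3.** *For almost every transformer, the following holds for every finite query set, every $l\le4$ and any two distinct symbols $a,a'$. The functions $\mathcal L_r^l(\xi\Psi_a^{l+1})$ and $\mathcal L_r^l(\xi\Psi_{a'}^{l+1})$, over all sentences $r$ and row vectors $\xi$, span the dual of $\mathcal E_l$.*

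*Proof.* Suppose that $\nu\in\mathcal E_l$ annihilates them. We show that $\nu=0$. The factors $J$ are invertible and can be dropped. With the lower layers fixed, each step below is a rank condition analytic in the attention parameters of one layer. It thus suffices to check it for $V^1=I$, $W^1=t\,\omega\omega^\top$ and all other heads zero, for some real $t$. Choose $\omega$ so that $\omega^\top$ is injective on the countably many lower-level states involved.

**Step 1. Isolating a position.** Let $r$ contain exactly two different symbols, with stationary level-$l$ states $p_1\ne p_2$. Put $q_1=h_a^l$ and $q_2=h_{a'}^l$. The hypothesis is a linear system for positive multiples of the two vectors $\nu(\Psi_{r,j}^l)$. For the chosen parameters of layer $l+1$, its $d\times d$ blocks are

$$e^{t(\omega^\top q_i)\omega^\top(p_j-q_i)}P_{ij}(t),\qquad P_{ij}(t)=I+t(\omega^\top q_i)(p_j-q_i)\omega^\top.$$

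Rescaling block rows and columns removes all exponentials except a factor $e^{t\kappa}$ in one off-diagonal block, where $\kappa=-\omega^\top(q_1-q_2)\,\omega^\top(p_1-p_2)\ne0$. As $t\kappa\to-\infty$, the determinant is $\det P_{11}\det P_{22}+o(1)$. The first term is a nonzero polynomial, so the system is generically invertible. Hence $\nu(\Psi_{r,j}^l)=0$ for all such $r$ and $j$.

**Step 2. The case $l=1$.** Write $\nu=\sum_\gamma\nu_\gamma\delta_{v_\gamma}$ and take $t=1$. For a symbol $\gamma'$, use the last positions of $\gamma''\gamma'$ and $\gamma''\gamma''\gamma'$, where $\gamma''\ne\gamma'$. They give

$$\sum_\gamma\nu_\gamma e^{(\omega^\top v_{\gamma'})(\omega^\top v_\gamma)}(v_\gamma-\bar h)=0$$

for two different vectors $\bar h$. Subtracting, $\sum_\gamma\nu_\gamma e^{(\omega^\top v_{\gamma'})(\omega^\top v_\gamma)}=0$ for every $\gamma'$. This generalized Vandermonde system is nonsingular, so $\nu=0$.

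**Step 3. The case $l\ge2$.** Use the last position of $r=\gamma_1^k\gamma_2$ for $k\ge1$. Its level-$(l-1)$ states have distinct projections $q_k$ under $\omega^\top$.

Put $\hat\nu(s)=\nu(e^{s\omega^\top h})$. Elements of $\mathcal E_l$ have mass zero by Lemma C.1(a). Their transforms therefore have a basis of the form $s^{n_j}+O(s^{n_j+1})$, with $1\le n_1<n_2<\cdots$. The equation $\omega^\top\nu(\Psi)=0$ reads

$$\hat\nu'(tq_k)-(\omega^\top\bar h)\,\hat\nu(tq_k)=0.$$

On the $j$-th basis element, the left side divided by $t^{n_j-1}$ tends to $n_jq_k^{n_j-1}$ as $t\to0$. This matrix has full column rank. For one small $t$, the equations thus force $\hat\nu\equiv0$.

By polynomial approximation, $\nu$ then annihilates every $C^2$ function of $\omega^\top h$. In Lemma C.1(b), every state other than $h_\circ=h_{\gamma_1}^{l-1}$ has an isolated projection, so its total weight in $\nu$ is zero. It follows that $\nu(f)=\nabla f(h_\circ)\beta$ for a vector $\beta$ with $\omega^\top\beta=0$. Now $\nu(\Psi)$ is a positive multiple of $\beta$, so $\nu=0$. ∎

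### C.3 A criterion independent of the dataset

Consider schedules made of single symbols from a set $U$ with $|U|\ge2$. For $l<D$, the solution of (3) has the form $\lambda_l=\sum_{a\in U}c_a^l\Psi_a^l$ with row vectors $c_a^l$. These start at zero. While $a'$ runs, only its own coefficients change:

$$\dot c_{a'}^{D-1}=\alpha_{a'},\qquad\dot c_{a'}^{l-1}=\sum_{a\in U}c_a^lG_{aa'}^l\quad(2\le l\le D-1),\tag{7}$$

where $\alpha_{a'}=\nabla\lambda_D(h_{a'}^{D-1})$ and $G_{aa'}^l=\nabla\Psi_a^l(h_{a'}^{l-1})$. We call $(c_a^l)_{l\le5,\,a\in U}$ the *low coefficients*. A *regular zero* of a map is a zero at which the derivative is surjective.

**Definition C.4.** $U$ is *steerable* if there is a schedule over $U$ with $10d|U|+1$ marked block ends, the last being the end of the schedule, such that the following map has a regular zero with positive durations. The map sends the durations to the low coefficients at all the marks.

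**Proposition C.5.** *Assume Lemmas A.1, A.3 and C.3. If some set of input symbols is steerable, then every finite dataset with distinct queries and labels in $\{y_+,y_-\}$ has a perfect appended prompt.*

*Proof.* For a schedule, let $\mathcal Y(\tau)\in\prod_{l\le4}\mathcal E_l^*$ be given by pairing with $\lambda_1(\tau),\dots,\lambda_4(\tau)$.

**Step 1. A regular zero of $\mathcal Y$.** Perturb the durations in Definition C.4 so that, for a small $\epsilon>0$, the low coefficients at the earlier marks run through $\pm\epsilon$ times all standard basis vectors. Keep their final value zero. The derivative of the final value is still surjective.

Consider the mark at which $\lambda_{l+1}=\pm\epsilon\,\xi\Psi_a^{l+1}$ and the other functions among $\lambda_1,\dots,\lambda_5$ vanish. Insert there a sentence $r$ with duration zero. The derivative of the final $(\lambda_1,\dots,\lambda_4)$ in this duration is $\pm\epsilon\mathcal L_r^l(\xi\Psi_a^{l+1})$ in component $l$, plus terms created by later blocks. Those terms are combinations of the functions $\Psi_{a'}^k$ with $a'\in U$ and $k\le4$, so variations of the old durations cancel them.

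By Lemma C.3, finitely many insertions make the derivative of $\mathcal Y$ surjective even when the new durations may only increase. Also add $u$ at the beginning and $\gamma_1$ at the end, both with duration zero.

Increase all new durations at unit rate, and cancel the effect by an allowed variation. This gives a kernel vector whose new coordinates are all positive. By the implicit function theorem, it is tangent to a curve of regular zeros. Hence $\mathcal Y$ has a regular zero $\tau^0$ with all durations positive.

**Step 2. Prescribing the answers.** By Lemma C.2, $\mathcal V$ has a basis $\nu_1,\dots,\nu_N$ such that the first nonzero component of $\nu_j$ has index $l_j\le4$, and these components form bases of $\mathcal E_1,\dots,\mathcal E_4$. By (5), the continuous maps

$$\mathcal Y_R(\tau)=\big(R^{l_j-D}Y_R(\tau)\nu_j\big)_{j\le N}$$

converge uniformly to $\mathcal Y$ near $\tau^0$. Compose them with a local right inverse of $\mathcal Y$. Brouwer's fixed point theorem shows that, for large $R$, the image of $\mathcal Y_R$ contains a fixed ball around zero.

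Let $\ell$ be the linear functional on $\mathcal V$ with $\ell(\nu_{x_i})=\pm1$ when $y_i=y_\pm$. The vector $(R^{l_j-D+1}\ell(\nu_j))_j$ tends to zero, so it equals $\mathcal Y_R(\tau)$ for some $\tau$ near $\tau^0$. Then $Y_R(\tau)=R\ell$ on $\mathcal V$, and (4) gives

$$n\,g(x_i\mathcal P)=\pm R+O(1)$$

with the required signs. For large $R$, the prompt is perfect. ∎

### C.4 Construction of the added symbols

**Proposition C.6.** *Let $D\ge9$ and $d\ge2HD$. For almost every $\mathcal F$ with two lead labels, there is a nonempty open set of embeddings for which $2d+2$ added symbols form a steerable set.*

*Proof.* The symbols are a *carrier* $a_0$, a *gate* $a_1$, and $2d$ *switches*. Their embeddings are $\rho v+\theta_a$, where the unit vector $v$ and the offsets $\theta_a$ are fixed and $\rho\to\infty$.

**Step 1. Large embeddings.** A single symbol passes through piecewise affine maps with invertible linear parts. Hence there is an open cone of directions $v$ on which, for large $\rho$, the patterns are fixed, no pre-activation vanishes, and

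$$h_a^l=N_l(\rho v+\theta_a+\beta_l).$$

The invertible matrices $N_l$ have finitely many possible values, none involving the matrices $W$. Define rows $\kappa_l^i=v^\top N_{l-1}^\top W_l^iN_{l-1}$ for $2\le l\le D-1$. With $q=h_a^{l-1}$ and $\Delta=N_{l-1}(\theta_{a'}-\theta_a)$,

$$G_{aa'}^l=J_l\sum_ie^{q^\top W_l^i\Delta}\,V_l^i\,(I+\Delta q^\top W_l^i).$$

Call the offsets *separated* if, for $a\ne a'$ and each $l$, the $H$ numbers $\kappa_l^i(\theta_{a'}-\theta_a)$ are distinct and nonzero. In that case

$$G_{aa'}^l=e^{\rho\chi_l(a,a')}\big(\hat G_{aa'}^l+O(e^{-c\rho})\big),\qquad\chi_l(a,a')=\max_i\kappa_l^i(\theta_{a'}-\theta_a),$$

where $\hat G_{aa'}^l$ is affine in $\rho$. This matrix is invertible for large $\rho$. For $a=a'$ it equals $J_l\sum_iV_l^i$. Otherwise the dominant head has $\det(I+\Delta q^\top W_l^i)=\rho\chi_l(a,a')+O(1)$. Each $\chi_l$ satisfies the triangle inequality.

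Next, $\nabla\lambda_D(h)$ is a positive combination of the rows

$$e^{k_ih}\big[\zeta_i+(\zeta_i(h-\bar h^i))k_i\big],\qquad k_i=h_*^\top W_D^i,\quad\zeta_i=\zeta JV_D^i\ne0,$$

where $h_*$ is the last level-$(D-1)$ state at $s_*$. If $h_*\ne0$, the $k_i$ are distinct and nonzero. Shrink the cone so that one $i$ strictly maximizes $k_iN_{D-1}v$ and $\zeta_iN_{D-1}v$ has a constant nonzero sign. If $h_*=0$, then $\nabla\lambda_D=\sum_i\zeta_i\ne0$ is constant. In both cases

$$\alpha_a=e^{\rho\chi_0}\big(\hat\alpha_a+O(e^{-c\rho})\big),$$

where $\hat\alpha_a$ is affine in $\rho$. Its direction tends to that of a nonzero row $\alpha_*$, which is the same for all $a$ and all $v$ in the cone.

Put $\varphi=\alpha_*J_{D-1}V_{D-1}^1N_{D-2}\ne0$. Choose $v$ so that $\varphi v\ne0$ and the rows $\varphi,\kappa_l^i$ are linearly independent. To see that this is possible, evaluate the formula for $\kappa_l^i$ at the first two coordinate vectors. For almost all $W$, the resulting $2H(D-2)\le d$ rows are independent, so $\varphi$ lies outside one of the two spans. Independence is therefore a nontrivial polynomial condition on $v$, and it holds almost everywhere in the cone.

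**Step 2. The offsets.** Set $\theta_{a_0}=0$. Choose a generic $\theta_{a_1}$ with $\kappa_{D-2}^1\theta_{a_1}<-4$ and $|\kappa_l^i\theta_{a_1}|<1$ for all other $(l,i)$. Put $\Sigma(\theta)=-\kappa_{D-1}^1\theta$ and

$$\mathcal C_r=\{\theta:\ \Sigma(\theta)>r,\ \ |\kappa_l^i\theta|<\Sigma(\theta)/10\text{ for all }(l,i)\ne(D-1,1)\}.$$

We choose the switch offsets in $\mathcal C_{100}$ so that, for large $\rho$, the rows $\xi_a=\hat\alpha_a\hat G_{aa_1}^{D-1}$ *positively span* $\mathbb R^d$. This means that their nonnegative combinations fill the space.

Head 1 dominates in $G_{aa_1}^{D-1}$. Multiply $\xi_a$ on the right by $(N_{D-2}^\top W_{D-1}^1)^{-1}$, transpose, and divide the component along $v$ by $\rho$. Up to a positive factor, the result tends to $\Xi(\theta_a)$, where

$$\Xi(\theta)=f(\theta)v+\mathrm{proj}_{v^\perp}\big(\beta'+f(\theta)(\theta+\beta_{D-2})\big),\qquad f(\theta)=\varphi(\theta_{a_1}-\theta),$$

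and $\beta'$ is a constant vector. If $\Xi(\mathcal C_{100})$ did not positively span, there would be a nonzero vector $tv+\eta$ with $\eta\perp v$ and

$$\eta^\top\beta'+f(\theta)\big(t+\eta^\top(\theta+\beta_{D-2})\big)\ge0\quad\text{on }\mathcal C_{100}.$$

By linear independence, $f$ takes both signs on $\mathcal C_{100}$, so $\eta\ne0$. Since $\varphi v\ne0$, the row $\eta^\top$ is not a multiple of $\varphi$. The set $\mathcal C_0\cap\ker\varphi$ is nonempty and open in $\ker\varphi$, so it contains some $\theta'$ with $\eta^\top\theta'\ne0$. Choose $\theta\in\mathcal C_{100}$ with $f(\theta)\,\eta^\top\theta'<0$. Along the ray from $\theta$ in direction $\theta'$, which stays in $\mathcal C_{100}$, the left side tends to $-\infty$. This is a contradiction.

By Steinitz's theorem, a positively spanning subset of $\mathbb R^d$ contains one with at most $2d$ elements. Positive spanning survives small perturbations. We may therefore choose $2d$ switches with separated offsets and the required property.

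**Step 3. Dominant terms.** Measure the duration of symbol $a$ in units of $e^{-\rho\sigma_a}$, where

$$\sigma_{a_0}=0,\qquad\sigma_{a_1}=3,\qquad\sigma_a=\chi_{D-1}(a,a_1)-1>\Sigma(\theta_a)-2\ \text{ for a switch }a.$$

Divide $c_a^l$ by $e^{\rho p_a^l}$, where

$$p_a^{D-1}=\chi_0-\sigma_a,\qquad p_{a'}^{l-1}=\max_a\big(p_a^l+\chi_l(a,a')\big)-\sigma_{a'}.\tag{8}$$

These rescalings preserve steerability. After them, the coefficients of (7) are within $O(e^{-c\rho})$ of those of an *ideal system*. It uses $\hat\alpha$ and $\hat G$, and keeps only the terms that attain the maximum in (8). We claim that:

1. for $c_{a_1}^{D-2}$, the maximizers are exactly the switches;
2. for $c_{a_0}^{D-3}$, the only maximizer is the gate;
3. for every $c_a^l$ with $l\le D-4$, the only maximizer is the carrier.

For claim 1, every switch gives $\chi_0+1$, the carrier gives less, and the gate gives $\chi_0-3$. For the other claims, put $\pi_l(a)=p_a^l+\chi_l(a,a_0)-p_{a_0}^l$ for $2\le l\le D-2$. The triangle inequality gives

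$$\pi_l(a)\le\chi_{l+1}(a_0,a)+\chi_l(a,a_0)-\sigma_a.$$

For a switch this is less than $\Sigma/5-\Sigma+2<0$. For the gate and $l\le D-3$, it is less than $1+1-3<0$. In the other direction,

$$\pi_{D-2}(a_1)\ge-\chi_{D-1}(a_1,a_0)-3+\chi_{D-2}(a_1,a_0)>0.$$

Since $\pi_l(a_0)=0$, claim 2 follows. Claim 3 follows from $\chi_l(a,a')\le\chi_l(a,a_0)+\chi_l(a_0,a')$.

In the ideal system, put

$$\xi=\sum_{a\text{ switch}}c_a^{D-1}\hat G_{aa_1}^{D-1},\qquad X_{D-2}=c_{a_1}^{D-2},\qquad X_l=c_{a_0}^l\quad(l\le D-3).$$

As $D\ge9$, these variables and the low coefficients form a closed system. All matrices in it are invertible, and unlisted variables stay constant.

| Running symbol | Equations |
|---|---|
| switch $a$ | $\dot\xi=\xi_a$, and $\dot c_a^l=X_{l+1}\hat G_{a_0a}^{l+1}$ for $l\le5$ |
| gate | $\dot X_{D-2}=\xi$, and $\dot c_{a_1}^l=X_{l+1}\hat G_{a_0a_1}^{l+1}$ for $l\le5$ |
| carrier | $\dot X_{D-3}=X_{D-2}\hat G_{a_1a_0}^{D-2}$, and $\dot X_l=X_{l+1}\hat G_{a_0a_0}^{l+1}$ for $l\le D-4$ |

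**Step 4. The ideal system is steerable.** By positive spanning, there are numbers $t_a>0$ and linear forms $\ell_a$ with $\sum t_a\xi_a=0$ and $\sum\ell_a(\omega)\xi_a=\omega$ for every row $\omega$. A *cycle with input* $\omega$ runs, in order:

- each switch for time $t_a+\ell_a(\omega)$;
- the gate for time 1;
- each switch for time $t_a-\ell_a(\omega)$;
- the carrier for time 1.

All durations are positive for small $\omega$. A cycle starting with $\xi=0$ ends with $\xi=0$. Its effect on the other variables is to add $\omega$ to $X_{D-2}$ and then apply a fixed linear map $L$. Since $L-I$ lowers the layer index, $(L-I)^D=0$.

In $D$ cycles, the vector $X=(X_1,\dots,X_{D-3})$ can be moved from any value to any other, if we temporarily ignore positivity. Indeed, the values of $X_{D-2}$ during the carrier periods are arbitrary. Up to invertible matrices, their contributions to $X$ are the moments of this step function of orders $0,\dots,D-4$. These moments are arbitrary, because a polynomial of degree at most $D-4$ with zero integral on $D$ disjoint intervals is zero.

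Choose inputs for $k_0=dD^2$ cycles so that the successive values $X^{(k)}$ span the whole space. Repeat this list $D+1$ times, multiplying the $j$-th repetition by $(-1)^j\binom Dj$ for $0\le j\le D$. The final state is $(L^{k_0}-I)^D$ applied to the state after $k_0$ cycles, so it is zero. Scale all inputs down to make the durations positive. Call this schedule a *loop*.

Three kinds of variation show that the final low coefficients of a loop have a surjective derivative.

- Lengthen switch $a$ after the gate in cycle $k$, and shorten it equally before the gate in cycle $k+1$. No gate runs in between. Only $(c_a^l)_{l\le5}$ changes, at the rate $\big((X_{l+1}^{(k-1)}-X_{l+1}^{(k)})\hat G_{a_0a}^{l+1}\big)_{l\le5}$. These rates span all five components.
- Multiply the gate duration in cycle $k$ by $1+\epsilon$, and divide that cycle's input by $1+\epsilon$. Only $(c_{a_1}^l)_{l\le5}$ changes, at the rate $(X_{l+1}^{(k-1)}\hat G_{a_0a_1}^{l+1})_{l\le5}$. These rates also span.
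- Vary the last $D$ inputs. This changes the final $X$ arbitrarily.

Concatenate $10d|U|+1$ loops and mark their ends. The full derivative is block triangular with surjective diagonal blocks, so we have a regular zero. The sequence of symbols and marks does not depend on $\rho$.

**Step 5. The true system.** For this sequence, let $\Omega$ be the set of coefficient tables $(\alpha,G)$ for which (7) has a regular zero with positive durations. It is open by the implicit function theorem and semialgebraic by the Tarski–Seidenberg theorem.

The ideal table is affine in $\rho$ and lies in $\Omega$ for all large $\rho$. Its distance to the complement of $\Omega$ is thus a positive semialgebraic function of $\rho$. Such a function is eventually at least $\rho^{-C}$ (Bochnak et al., 1998, §2.6). The rescaled true table differs from the ideal one by $O(e^{-c\rho})$, so it lies in $\Omega$ for large $\rho$.

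Fix such a $\rho$. No pre-activation of an added symbol vanishes, so the table depends continuously on nearby embeddings. Steerability therefore holds on an open set. ∎

*Proof of Theorem 4.3.* Take $\mathcal O$ from Proposition C.6. By Fubini's theorem, for almost every $\mathcal F$, almost every extension of any given size satisfies Lemmas A.1, A.3 and C.3. Apply Proposition C.5. ∎

## D Remaining Proofs

*Proof of Corollary 4.4.* A tuple of $2d+2$ random embeddings lies in $\mathcal O$ with some probability $p>0$. At least one of $\lfloor k/(2d+2)\rfloor$ disjoint tuples does so with probability $1-(1-p)^{\lfloor k/(2d+2)\rfloor}$. The extension almost surely satisfies the three lemmas, so Proposition C.5 applies. ∎

*Proof of Proposition 4.5.* Start from $W_l^i=0$, $V_l^i=I/H$, $E_l'=0$ and $v=v_{\gamma_1}-v_{\gamma_2}\ne0$. The final unmasked states of $\gamma_1$ and $\gamma_2\gamma_1$ differ. Choose an output layer that gives them different answers without ties, and such that $(O_y-O_{y'})v\ne0$ for all $y\ne y'$.

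Perturb all parameters by at most $\epsilon$, and let $\Delta_t^l$ be the difference of the states on $\gamma_1\mathcal P$ and $\gamma_2\mathcal P$. A difference of Relu values is the difference of the arguments times a number in $[0,1]$. With the mean value theorem for attention, this gives

$$\Delta_t^l=(I+O(\epsilon))\Delta_t^{l-1}+\frac1t\sum_{j\le t}(I+O(\epsilon))\Delta_j^{l-1},$$

uniformly in $\mathcal P$. Hence the final difference is a positive combination of vectors $(I+O(\epsilon))v$.

Order the two labels so that $(O_y-O_{y'})v>0$. For small $\epsilon$, the logit of $y$ minus that of $y'$ is strictly larger on $\gamma_1\mathcal P$ than on $\gamma_2\mathcal P$. So $\{(\gamma_1,y'),(\gamma_2,y)\}$ has no perfect appended prompt. ∎

*Proof of Theorem 5.1.* Order $N$ queries by $m$. By Theorem 4.1, prompts induce at most $(NT)^{K+1}$ answer sequences on them. For a class of $0/1$ losses with at most $\Pi$ patterns on any $N$ points, the two-sided uniform deviation is at most $\sqrt{2\ln\Pi/N}+\sqrt{\ln(2/\delta)/(2N)}$ with probability at least $1-\delta$ (Mohri et al., 2018, Chapter 3). Substitute $\Pi=(NT)^{K+1}$. ∎

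*Proof of Proposition 5.2.* Let $\mathcal D$ be uniform on the pairs $(w^mz,y_+)$ with $1\le m\le\lceil N/\epsilon\rceil$. Given a sample, Theorem 4.3 provides a prompt that answers $y_+$ on the sampled queries and $y_-$ on the rest of the support. ∎
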